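# A SHORT PROOF OF THE WEAK AGGREGATING ALGORITHM BOUND FOR THE DISTRIBUTION-FREE PERISHABLE INVENTORY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the guarantee of Levina, Levin, McGill, Nediak and Vovk for the Weak Aggregating Algorithm in the multiperiod newsvendor problem. The guarantee compares the algorithm, run with a uniform prior, with a class of stocking rules that depend on a bounded finite-dimensional parameter in a uniformly Lipschitz way. We obtain the original constants, for every horizon and every demand sequence, from one induction that involves no summation over periods.

**Keywords:** online learning; newsvendor problem; exponential weights; symmetrization.

## 1. Introduction

A newsvendor orders a perishable product before demand is known, and loses money both on units left over and on customers turned away. If the demand distribution is unknown, one may guard against a family of distributions, as in [9], or learn from successive selling periods, as in [6]. Levina et al. [8] dispense with statistical assumptions altogether. They treat a $d$-parameter Lipschitz class of stocking rules as a pool of experts and merge it by the Weak Aggregating Algorithm (WAA) of [7]. Their main theorem bounds the shortfall in profit relative to the best rule, or *regret*, by an explicit quantity of order $\sqrt N\ln N$ after $N$ periods.

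The proof in [8], like those in [7] and [10], first derives an inequality involving two sums of generalized means. It then shifts the gains to make them nonpositive, compares the sums by a Taylor expansion, and bounds the remainder by an integral. Other analyses of exponential weights with a decreasing learning rate appear in §2.3 of [2] and, in terms of relative entropy, in [5]. The simplest one we know is due to Chernov and Zhdanov [4] and is isolated in Chernov's note [3]. It uses Hoeffding's lemma to control weights that have been corrected by a running sum of learning rates, and then estimates that sum. Each of these analyses charges an error to every period and adds up the charges.

In this article, we show that the theorem needs no such accounting. Once the regret is divided by $\sqrt n$, each new period shrinks its previous value by the factor $\sqrt{1-1/n}$, and this shrinkage pays for the period's error on the spot. Our contributions are these:

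1. For concave gains that differ between experts by at most $L$ per period, we prove directly that the exponential moment of the scaled regret never exceeds $e^{L^2}$. The proof uses Jensen's inequality twice, together with $\cosh x\le e^{x^2/2}$ and $\sqrt{1-x}\le 1-x/2$.
2. We deduce Theorem 1 of [8], for the same algorithm and with the same constants. A single Lipschitz estimate is used throughout, so there is no need to bound or shift the gains, or to have an expert who never orders.

The argument retains three known ideas. The induction on an exponential moment, with a power-mean step for the changing learning rate, comes from [7] and [4]. Symmetrization with an independent copy is a textbook route to a weak form of Hoeffding's lemma (see Example 2.4 of [11]). The final volume estimate is the one in [8], which we phrase by shrinking the parameter set as in [1]. No result of these works is assumed.

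The moment bound is proved in §2 and applied to the newsvendor in §3.

## 2. A Moment Bound for the General Weak Aggregating Algorithm

Let the experts be indexed by a measurable space $\Theta$ with a prior probability measure $q$. Decisions lie in an interval $\Gamma\subseteq\mathbb R$, and decision $\gamma$ earns $\pi(\omega,\gamma)\in\mathbb R$ under outcome $\omega$. The decision-maker, called Master, plays the following game.

> **Protocol with a pool of experts**
>
> FOR $n=1,2,\dots$:
>
> &emsp;The experts recommend $\gamma_n^\theta\in\Gamma$, bounded and measurable in $\theta$
>
> &emsp;Master sees the recommendations and selects $\gamma_n\in\Gamma$
>
> &emsp;Nature reveals $\omega_n$
>
> &emsp;Master earns $g_n:=\pi(\omega_n,\gamma_n)$ and expert $\theta$ earns $g_n^{(\theta)}:=\pi(\omega_n,\gamma_n^\theta)$
>
> END FOR

Write $G_n:=g_1+\dots+g_n$ and $G_n^{(\theta)}:=g_1^{(\theta)}+\dots+g_n^{(\theta)}$, with $G_0=G_0^{(\theta)}=0$. The WAA selects

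$$
\gamma_n:=\int_\Theta\gamma_n^\theta\,p_n(\mathrm d\theta),
\qquad\text{where}\qquad
p_n(\mathrm d\theta)\propto e^{G_{n-1}^{(\theta)}/\sqrt n}\,q(\mathrm d\theta)
\tag{1}
$$

is normalized to be a probability measure. Define the scaled regret by

$$
Z_0(\theta):=0,\qquad Z_n(\theta):=\frac{G_n^{(\theta)}-G_n}{\sqrt n}\quad(n\ge1).
$$

**Lemma 1.** *Let $\pi(\omega,\gamma)$ be concave in $\gamma$, and suppose that $|g_n^{(\theta)}-g_n^{(\theta')}|\le L$ for all $n,\theta,\theta'$. Then, under the WAA, for every $n\ge0$,*

$$
\int_\Theta e^{Z_n}\,\mathrm dq\le e^{L^2}.
\tag{2}
$$

*Proof.* The case $n=0$ is trivial. Let $n\ge1$, assume (2) for $n-1$, and put $a:=\sqrt{1-1/n}$. Since $aZ_{n-1}(\theta)=(G_{n-1}^{(\theta)}-G_{n-1})/\sqrt n$, the measure $p_n$ is proportional to $e^{aZ_{n-1}}q$. Hence

$$
\int_\Theta e^{Z_n}\,\mathrm dq
=\int_\Theta e^{aZ_{n-1}}\,\mathrm dq\;\cdot\int_\Theta e^{(g_n^{(\theta)}-g_n)/\sqrt n}\,p_n(\mathrm d\theta).
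\tag{3}
$$

The first factor is at most $e^{aL^2}$, by the induction hypothesis and Jensen's inequality for the concave function $t\mapsto t^a$.

For the second factor, apply Jensen's inequality to the convex function $\gamma\mapsto e^{-\pi(\omega_n,\gamma)/\sqrt n}$ at the average (1). This bounds the factor by

$$
\iint e^{(g_n^{(\theta)}-g_n^{(\theta')})/\sqrt n}\,p_n(\mathrm d\theta)\,p_n(\mathrm d\theta')
=\iint\cosh\frac{g_n^{(\theta)}-g_n^{(\theta')}}{\sqrt n}\,p_n(\mathrm d\theta)\,p_n(\mathrm d\theta')
\le e^{L^2/(2n)}.
\tag{4}
$$

The equality comes from exchanging $\theta$ and $\theta'$ and averaging. The inequality is $\cosh x\le e^{x^2/2}$, which holds term by term in the power series.

Since $a\le 1-1/(2n)$, the product of the two factors is at most $e^{L^2}$. □

Inequality (2) is a rearrangement of the conclusion of Lemma 2 in [8], and the proof above replaces both lemmas of that paper.

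The proof differs from the closest earlier argument, [3] and [4], in two places. There, the power-mean step serves only to show that changing the learning rate does no harm, and the errors are stored in a running sum. Here the same step supplies the margin $(1-a)L^2$ that cancels the error. In the language of [3], the running sum is replaced by the closed form $L^2\sqrt n$, so nothing remains to be tracked or summed. Secondly, the line (4) replaces both the concavity step and Hoeffding's lemma, with its separate proof. The longer argument does give more in other respects: it covers arbitrary nonincreasing learning rates and yields $L^2/4$ in place of $L^2$. Neither refinement is needed for the theorem of [8].

## 3. The Newsvendor Problem

Let $p$ be the unit price and $c$ the unit cost, with $0\le c\le p$. In period $n$ the newsvendor, acting as Master, stocks $\gamma_n\in\Gamma:=[0,B]$ units. Nature then reveals an arbitrary demand $D_n\in[0,\infty]$. The profit from stock $y$ and demand $D$ is

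$$
\pi(D,y):=p\min(y,D)-cy .
$$

As a function of $y$, it is concave and piecewise linear, with slopes among $p-c$ and $-c$. In particular, it is Lipschitz with constant $p$.

### 3.1. The pool of stocking rules

The experts are rules $\gamma_n^\theta\in[0,B]$, possibly time-dependent, indexed by $\theta\in\Xi\subset\mathbb R^d$. We make two assumptions:

1. $\Xi$ is convex, with volume $V>0$ and Euclidean diameter $R<\infty$;
2. $|\gamma_n^\theta-\gamma_n^{\theta'}|\le K\|\theta-\theta'\|$ for all $n$ and all $\theta,\theta'\in\Xi$.

This includes the setting of [8]. There, $\Xi$ is a hyperrectangle and assumption 2 is called Cauchy continuity with constant $K$. The rules are nonnegative and one of them is identically zero, so they all take values in $[0,B]$ with $B=KR$.

### 3.2. Main Result

It remains to pass from the average over experts in (2) to an individual expert.

**Theorem 1.** *Under assumptions 1 and 2, the WAA with the uniform prior $q(\mathrm d\theta)=\mathrm d\theta/V$ on $\Xi$ satisfies, for every demand sequence and every $N\ge1$,*

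$$
G_N\ge\sup_{\theta\in\Xi}G_N^{(\theta)}-\left(K^2R^2p^2+KRp+\ln N^{d/2}\right)\sqrt N .
\tag{5}
$$

*Proof.* Put $L:=KRp$. For all $n$, $\theta$ and $\theta'$,

$$
|g_n^{(\theta)}-g_n^{(\theta')}|\le pK\|\theta-\theta'\|\le L,
\tag{6}
$$

so Lemma 1 applies. Fix $\theta^*\in\Xi$ and let $S:=\theta^*+(\Xi-\theta^*)/\sqrt N$. By convexity $S\subseteq\Xi$, and $q(S)=N^{-d/2}$. Each $\theta\in S$ is within $R/\sqrt N$ of $\theta^*$, so (6) gives $G_N^{(\theta)}\ge G_N^{(\theta^*)}-L\sqrt N$, that is, $Z_N(\theta)\ge Z_N(\theta^*)-L$. Therefore

$$
e^{L^2}\ge\int_S e^{Z_N}\,\mathrm dq\ge N^{-d/2}\,e^{Z_N(\theta^*)-L}.
$$

Taking logarithms gives $Z_N(\theta^*)\le L^2+L+\ln N^{d/2}$. Since $\theta^*$ was arbitrary, this is (5). □

The proof treats each realized sequence separately, so the demands may be dependent or chosen in response to the newsvendor's orders. For fixed stock levels, $\gamma_n^y=y\in[0,B]$, we have $d=K=1$ and $R=B$, and the regret is at most $\left(B^2p^2+Bp+\tfrac12\ln N\right)\sqrt N$.

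Only the concavity of the profit and its Lipschitz constant entered the argument. Thus $p$ may be replaced by $\max(c,p-c)$ throughout (5). More generally, (5) holds for any profit function that is concave and $m$-Lipschitz in the stock level, with $m$ in place of $p$.
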